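\documentclass[lettersize,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs,cite}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\bt}{\bm{\theta}}
\newcommand{\err}{\mathcal{R}}
\newcommand{\cost}{\mathcal{C}}

\begin{document}

\title{Tight Convergence Bounds for Federated Edge Learning with Time-Varying Client Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Federated learning (FL) over wireless networks often changes the client sampling probabilities in every round and reweights the updates to keep them unbiased. Schedulers choose these probabilities by minimizing a convergence bound. However, the available bounds charge each round separately and grow without limit when a probability is small. In this paper, we sharpen the non-convex convergence theorem of Gao et al.\ for the same algorithm. We replace its sampling term by one that is never larger, needs no bound on the gradients, and saturates when such a bound is available. We then prove matching lower bounds. In particular, for every schedule whose probabilities stay above a fixed floor, and every large number of rounds $T$, we determine the worst-case error at the best learning rate up to an absolute constant. The answer depends on the order of the rounds: fluctuations average out over $o(T^{3/4})$ rounds, and this scale is sharp. With $N$ devices, any bound that ignores the order must overestimate the error of some schedule by a factor of order $\sqrt N$.
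\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{obile} devices hold much of the data from which models are trained. Federated learning (FL) keeps these data in place and sends only model updates to a server~\cite{mcmahan}. Bandwidth and batteries are limited, so only a few devices take part in each round.

Choosing them involves both system and data heterogeneity. A device with a weak channel delays the round, so the server would like to select it rarely. Its data may differ from the rest, so its update must be scaled up when it does arrive. This scaling adds noise to the training process.

Prior studies settle the trade-off by minimizing latency together with a convergence bound~\cite{luo,peraz22,gao}. In the main convergence theorem of Gao et al.~\cite{gao}, the price of sampling is proportional to the time average of $G^2\sum_n w_n^2/q_n^t$. Here $w_n$ is the data weight of device $n$, $q_n^t$ is its probability in round $t$, and $G$ bounds all gradients. However, this is only an upper bound. A scheduler built on it may spend time and energy to avoid an error that cannot occur.

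In this paper, we determine what a schedule actually costs. Specifically, we use three facts. Bounded dissimilarity prevents many devices from having large gradients at once. Bounded gradients make the damage from a very long step linear in its length. Most importantly, the sizes of the local gradients can change only when the model moves, and the model moves slowly when the error is small. Large gradients therefore cannot follow the neglected devices if these change quickly.

Our contributions are the following.
\begin{itemize}
\item We prove a convergence bound for arbitrary schedules that implies the theorem of~\cite{gao}, constants included (Theorem~\ref{th:upper}). It requires neither bounded gradients nor a floor on the probabilities. It gives the rate $T^{-1/2}$ on some schedules for which the earlier bound does not tend to zero.
\item We prove that the bound is tight up to absolute constants. For constant schedules this holds at each learning rate and finite horizon, under explicit conditions (Corollary~\ref{cor:const}). For time-varying schedules with a floor, it holds at the best learning rate and all large horizons (Theorem~\ref{th:moving}).
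\item We show that reordering the rounds can change the error by a factor of order $\sqrt N$, with a transition at $T^{3/4}$ rounds. We also identify the time-average constraints that an online scheduler should enforce (Section~\ref{sec:sched}).
\end{itemize}

\section{Related works}
FedAvg with uniform sampling has been analyzed under bounded dissimilarity~\cite{scaffold} and, recently, without it~\cite{abc}. General unbiased sampling rules are treated in~\cite{chen,fraboni} through the variance of a single round. Lower bounds are known for SGD~\cite{drori} and for the drift caused by local steps~\cite{scaffold,glasgow}, but they do not address a prescribed sequence of probabilities. Variance reduction attains faster rates under partial participation~\cite{dasha}. It changes what the devices store and compute, whereas we study the unmodified algorithm. Our lower bounds show that this algorithm cannot beat $T^{-1/2}$ when the probabilities have a fixed floor.

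The closest works are~\cite{luo,peraz22,gao,peraz25}. Luo et al.~\cite{luo} treat strongly convex losses and fixed probabilities. Perazzone et al.~\cite{peraz22} and Gao et al.~\cite{gao} allow non-convex losses and time-varying probabilities. However, both assume bounded gradients. The later analysis in~\cite{peraz25} drops this assumption, but it bounds the dissimilarity of every device uniformly and limits the learning rate by the smallest probability.\footnote{With exact gradients, the bound stated in~\cite[Theorem 1]{peraz25} has no term linear in the learning rate $\eta$. Such a term is needed. For the two losses $\beta x^2/2\pm\kappa x$, one local step and independent participation with probability $1/2$, each round adds variance at least $\eta^2\kappa^2/2$, so the stationary squared gradient has mean at least $\beta\eta\kappa^2/4$.} All four bounds are unchanged when the rounds are reordered. To our knowledge, no matching lower bound for a given time-varying schedule was known.

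Several of our tools have precedents. Wang and Ji~\cite{wangji} compare gradients within a window of rounds to control the bias of irregular participation; we use windows to control the variance. Splitting noise into small and large parts is classical, and~\cite{heavy} studies unmodified SGD under heavy tails. Our hard instances combine a sloped coordinate with a noisy one, as in~\cite{drori}, and use two groups of unequal curvature, as in~\cite{scaffold}. The new elements are the speed constraint in the upper bound and an instance that attains it by tracking the schedule.

\section{System Modeling}
\begin{table}[t]
\caption{Main notation.}
\centering
\begin{tabular}{cl}
\toprule
Notation & Definition\\
\midrule
$N,K,T$ & Numbers of devices, draws per round, and rounds\\
$E,\eta$ & Number of local steps and local learning rate\\
$h=\eta E,\ \mu=\beta h$ & Effective step and its normalized value\\
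$w_n,\ q_n^t$ & Data weight and sampling probability\\
$W_n^t=w_n/(Kq_n^t)$ & Aggregation weight of one draw\\
$\|g\|_w^2=\sum_n w_ng_n^2$ & Weighted squared norm on $\mathbb R^N$\\
$\err,\ \err^*$ & Error on one instance and in the worst case\\
\bottomrule
\end{tabular}
\end{table}

\subsection{FL System}
Device $n\in[N]$ has a differentiable loss $F_n:\mathbb R^d\to\mathbb R$ and a weight $w_n>0$, with $\sum_nw_n=1$. The global loss is $F=\sum_nw_nF_n$. The initial model satisfies $F(\bt^0)-\inf F\le\Delta$, where $\Delta>0$.

\subsection{FL with Adaptive Client Sampling}
We study the algorithm of~\cite{gao} with exact local gradients, as in the analysis there. In round $t$, the server makes $K$ independent draws $n_1,\dots,n_K$ from a distribution $q^t$ with positive entries. Each drawn device takes $E$ gradient steps of size $\eta$ from $\bt^t$ and reaches $\bt_n^{t,E}$. The server sets
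\begin{equation}\label{eq:alg}
\bt^{t+1}=\bt^t+\sum_{i=1}^KW_{n_i}^t\big(\bt_{n_i}^{t,E}-\bt^t\big),\qquad W_n^t=\frac{w_n}{Kq_n^t}.
\end{equation}
We call the deterministic sequence $q^0,\dots,q^{T-1}$ the \emph{schedule}. The scheduler of~\cite{gao} produces such a sequence once the channel gains are conditioned on. The error is
\[
\err=\frac1T\sum_{t=0}^{T-1}\Ex\|\nabla F(\bt^t)\|^2 .
\]
The letters $c$ and $C$ denote positive absolute constants that may change between lines, and $a\asymp b$ means $cb\le a\le Cb$.

\section{Convergence Analysis}
We use the three assumptions of~\cite{gao}. We allow $G=\infty$, which removes the second.

\begin{assumption}[Smoothness]\label{as:smooth}
Every $\nabla F_n$ is $\beta$-Lipschitz.
\end{assumption}
\begin{assumption}[Bounded gradients]\label{as:grad}
$\|\nabla F_n(\bt)\|\le G$ for all $n$ and $\bt$.
\end{assumption}
\begin{assumption}[Bounded dissimilarity]\label{as:dis}
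$\sum_nw_n\|\nabla F_n(\bt)\|^2\le\gamma^2\|\nabla F(\bt)\|^2+\kappa^2$ for all $\bt$, where $\gamma\ge1$.
\end{assumption}

Put $h=\eta E$ and $\mu=\beta h$. Throughout the paper, the learning rate satisfies $\mu\gamma\le1/4$. This contains the range $32\mu^2\gamma^2\le1$ that the proof in~\cite{gao} uses. In our notation, \cite[Theorem 1]{gao} reads
\begin{equation}\label{eq:old}
\err\le\frac{4\Delta}{hT}+8\mu^2\kappa^2+\frac{2\mu G^2}{KT}\sum_{t=0}^{T-1}\sum_{n=1}^N\frac{w_n^2}{q_n^t}.
\end{equation}

To define the new sampling term, let $g\in\mathbb R_+^N$ stand for the sizes of the local gradients. Its cost in round $t$ is
\[
\cost_t(g)=\sum_{n=1}^Nw_n\min\{\mu W_n^tg_n^2,\ 4Gg_n\},
\]
where the second entry is omitted if $G=\infty$. The cost is nondecreasing in each coordinate, and $\cost_t(Ag)\le A^2\cost_t(g)$ for $A\ge1$. A sequence $g^0,\dots,g^{T-1}\in[0,G]^N$ is an \emph{$\epsilon$-profile} if there are $s_t\ge0$ with
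\begin{equation}\label{eq:profile}
\|g^t\|_w^2\le\kappa^2+\gamma^2s_t^2,\qquad \|g^{t+1}-g^t\|_\infty\le\mu s_t,\qquad \frac1T\sum_{t=0}^{T-1}s_t^2\le\epsilon^2 .
\end{equation}
The middle condition limits how fast the profile can move. Define
\[
\Psi(\epsilon)=\max_{\epsilon\text{-profiles}}\ \frac1T\sum_{t=0}^{T-1}\cost_t(g^t).
\]
Finally, let $D=\mu^2\kappa^2$ if $E\ge2$, and $D=0$ if $E=1$.

\begin{theorem}[Convergence under an Arbitrary Schedule]\label{th:upper}
There is an absolute constant $c_*\in(0,1)$ with the following property. Under Assumptions~\ref{as:smooth}--\ref{as:dis}, every $\epsilon>0$ with $B(\epsilon)\le c_*\epsilon^2$ gives
\begin{equation}\label{eq:new}
\err\le B(\epsilon):=\frac{4\Delta}{hT}+8D+2\Psi(\epsilon).
\end{equation}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:upper}.
\end{IEEEproof}

The three terms account for optimization, local drift and sampling. If $G<\infty$, then $2\Psi(\epsilon)$ is at most the last term of~\eqref{eq:old} for every $\epsilon$. Taking $\epsilon$ large therefore recovers~\eqref{eq:old}. The proof also covers probabilities that depend on earlier draws, with $\Psi$ replaced by its maximum over the possible schedules.

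Two explicit bounds follow. The first treats small and large aggregation weights differently.

\begin{corollary}[Truncated weights]\label{cor:trunc}
If $G<\infty$ and $0\le\lambda\le c_*/(4\gamma^2)$, then
\[
\err\le\frac{8\Delta}{hT}+16D+4\lambda\kappa^2+\frac{4G^2}{T}\sum_{t,n}w_n\min\{(\mu W_n^t-\lambda)_+,\,4\}.
\]
\end{corollary}

The second needs no gradient bound and involves only local time averages.

\begin{corollary}[Averaged weights]\label{cor:pool}
Suppose the rounds can be cut into intervals of length at most $P$, on each of which every device has average $w_n/q_n^t$ at most $a$. If $\frac{\mu a}{K}(\gamma^2+\mu^2P^2)\le c_*/8$, then
\[
\err\le\frac{8\Delta}{hT}+16D+\frac{8\mu a\kappa^2}{K}.
\]
\end{corollary}
\begin{IEEEproof}
Both corollaries are proved in Appendix~\ref{app:cor}.
\end{IEEEproof}

Without the truncation, the terms involving $\lambda$ have the form of the variational formula for conditional value-at-risk~\cite{cvar}, at tail mass $\kappa^2/G^2$. The truncation can change the rate. Take two devices of equal weight and $q^t=w$, except in $\lfloor\sqrt T\rfloor$ deep fades where $q_1^t=T^{-3/2}$. The right side of~\eqref{eq:old} stays bounded away from zero for every choice of $\eta$. Corollary~\ref{cor:trunc} with $\lambda=0$ and $\mu=T^{-1/2}$ gives $\err=O(T^{-1/2})$.

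\section{Worst-Case Performance Analysis}
In this section, we show that Theorem~\ref{th:upper} is tight schedule by schedule. Let $\err^*$ be the supremum of $\err$ over all instances, in any dimension, that satisfy Assumptions~\ref{as:smooth}--\ref{as:dis} and have initial gap at most $\Delta$. From now on, $0<\kappa\le G$ and $\max_nw_n\le2/3$. Let
\[
\mathcal G=\{g\in[0,G]^N:\|g\|_w\le\kappa\}.
\]

\subsection{Finite Horizons}
A profile that does not move gives a lower bound at each learning rate. Define
\[
\Phi=\max_{g\in\mathcal G}\frac1T\sum_{t=0}^{T-1}\Big(1-\frac{t+1}T\Big)\cost_t(g).
\]

\begin{theorem}[Lower Bound from a Fixed Profile]\label{th:fixed}
Suppose that $\mu T\ge1$, that $W_n^t\le T$ for all $n,t$, and that $\cost_t\le4\kappa^2$ on $\mathcal G$ for all $t$. Then
\[
\err^*\ge c\Big(\min\Big\{G^2,\frac{\Delta}{hT}\Big\}+D+\Phi\Big).
\]
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:fixed}.
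\end{IEEEproof}

When $\kappa=G$, the last hypothesis is automatic, and $g=(G,\dots,G)$ attains both $\Psi$ and $\Phi$. The two sampling terms then differ only by the discount on late rounds. For general $\kappa$, the bounds meet on constant schedules.

\begin{corollary}[Constant schedules]\label{cor:const}
Let $q^t=q$ with $KTq_n\ge w_n$ for all $n$, and let $\mu T\ge1$. Put
\[
M=\frac{\Delta}{hT}+D+\max_{g\in\mathcal G}\sum_nw_n\min\Big\{\frac{\mu w_ng_n^2}{Kq_n},\,4Gg_n\Big\}.
\]
If $M\le c_*\kappa^2/(8\gamma^2)$, then $\err^*\asymp M$.
\end{corollary}
\begin{IEEEproof}
Theorem~\ref{th:fixed} gives the lower bound. For the upper bound, take $\epsilon=\kappa/\gamma$. The cost is concave in $(g_n^2)_n$, so a profile costs at most as much as its coordinatewise root mean square $\bar g$ over time. By~\eqref{eq:profile}, $\bar g/\sqrt2\in\mathcal G$. Hence $B(\epsilon)\le8M\le c_*\epsilon^2$, and Theorem~\ref{th:upper} applies.
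\end{IEEEproof}

\subsection{Arbitrary Time-Varying Schedules}
For a time-varying schedule, the worst profile may move. Define
\[
V(b)=\max\Big\{\frac1T\sum_{t,n}\frac{w_n^2}{q_n^t}(g_n^t)^2:\ g^t\in\mathcal G,\ \ \sum_{t=0}^{T-2}\|g^{t+1}-g^t\|_\infty^2\le b\Big\}.
\]
This function is bounded, nondecreasing and at least $\kappa^2$. It satisfies $V(Ab)\le AV(b)$ for $A\ge1$, so it is continuous for $b>0$. Hence there is a unique $\epsilon_T>0$ with
\begin{equation}\label{eq:fix}
\epsilon_T^4=\frac{\beta\Delta}{KT}\,V\Big(\frac{\beta^2\Delta^2}{T\epsilon_T^2}\Big).
\end{equation}

\begin{theorem}[Tight Error for Every Schedule]\label{th:moving}
Fix $N,w,K,E,\beta,G,\kappa,\gamma,\Delta$ and $q_{\min}>0$. There is $T_0$ such that, for all $T\ge T_0$ and all schedules with $q_n^t\ge q_{\min}$,
\[
\inf_{\eta:\ 0<\mu\gamma\le1/4}\err^*\ \asymp\ \epsilon_T^2 .
\]
The upper bound is an instance of~\eqref{eq:new}. Only $T_0$ depends on the fixed parameters.
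\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:moving}.
\end{IEEEproof}

\section{Implications for Client Scheduling}\label{sec:sched}
\subsection{Impact of the Order of Rounds}
Let $w_n=1/N$ and $G\ge\kappa\sqrt N$. Cut the rounds into phases of length $P$, where $NP$ divides $T$. The devices take turns being neglected for one phase. The neglected device has probability $1/N^2$, and every other device has probability $(N+1)/N^2$.

\begin{corollary}[Transition at $T^{3/4}$]\label{cor:order}
With the other parameters fixed and $T$ large,
\[
\inf_\eta\err^*\asymp
\begin{cases}
\sqrt{\beta\Delta\kappa^2/(KT)},& P/T^{3/4}\to0,\\
\sqrt{N\beta\Delta\kappa^2/(KT)},& P/T^{3/4}\to\infty .
\end{cases}
\]
\end{corollary}
\begin{IEEEproof}
Here $\kappa^2\le V\le N\kappa^2$, so Theorem~\ref{th:moving} places the error between the two expressions. In the first case, apply Corollary~\ref{cor:pool} to intervals of length $NP$, with $a=2$ and $\mu=\sqrt{K\beta\Delta/(\kappa^2T)}$. Its condition holds because $\mu^3P^2\to0$.

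In the second case, let the coordinate of the neglected device rise linearly from $0$ to $\kappa\sqrt N$ and return to $0$ within each phase. Keep the other coordinates at $0$. The squared increments sum to $O(T/P^2)=o(T^{-1/2})$, while the argument of $V$ in~\eqref{eq:fix} is $\Theta(T^{-1/2})$. This profile is therefore feasible, and it gives $V\ge cN\kappa^2$.
\end{IEEEproof}

The schedules in the two cases are reorderings of each other. Any bound that is valid under Assumptions~\ref{as:smooth}--\ref{as:dis} and ignores the order must cover the second case. It is then too large by a factor of order $\sqrt N$ in the first. This applies to~\eqref{eq:old}, and to every refinement that averages or maximizes a per-round penalty.

\subsection{Constraints for an Online Control Policy}
The new bound can be enforced with standard virtual queues~\cite{neely}. Fix a target $a\ge1$ and set
\[
Y_n^0=0,\qquad Y_n^{t+1}=\max\{Y_n^t+w_n/q_n^t-a,\ 0\}.
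\]
If all backlogs stay below $aP$, then $w_n/q_n^t$ averages at most $2a$ on every interval of length at least $P$. Cut the rounds into intervals with lengths in $[P,2P)$ and take $\mu=\sqrt{K\beta\Delta/(a\kappa^2T)}$. For $P=o(T^{3/4})$ and large $T$, Corollary~\ref{cor:pool} gives
\[
\err\le C\sqrt{a\beta\Delta\kappa^2/(KT)} .
\]
Conversely, suppose that $w_n/q_n^t$ has time average $a$ for some device with $w_nG^2\ge\kappa^2$. Placing the whole profile on that device gives $V\ge a\kappa^2$. In the setting of Theorem~\ref{th:moving}, the same expression is then a lower bound up to a constant. Thus, when $G$ is large, a scheduler must control the time average of $w_n/q_n^t$ for each device separately.

\appendices
\section{Proof of Theorem~\ref{th:upper}}\label{app:upper}
\subsection{Useful Lemmas}
Let $d_n(\bt)$ be the average of the $E$ gradients that device $n$ computes when it starts at $\bt$, and let $m=\sum_nw_nd_n$. Then~\eqref{eq:alg} becomes
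\[
\bt^{t+1}=\bt^t-hm(\bt^t)+\xi_t,\qquad \xi_t=-h\sum_{i=1}^K\big(W_{n_i}^td_{n_i}-m/K\big).
\]
We write $\Ex_t$ for expectation given the draws before round $t$. There are finitely many outcomes, so all expectations are finite.

\begin{lemma}[Local steps]\label{lem:local}
At every point, $\|d_n-\nabla F_n\|\le\frac47\mu\|\nabla F_n\|$. Consequently,
\[
\|d_n\|\le\tfrac87\|\nabla F_n\|,\qquad\|m-\nabla F\|^2\le\tfrac1{16}\|\nabla F\|^2+D .
\]
\end{lemma}
\begin{IEEEproof}
A local step changes the gradient by at most $\beta\eta$ times its norm. After $j$ steps, the total change is at most $((1+\beta\eta)^j-1)\|\nabla F_n\|$. The average of this factor over $j<E$ is at most $(e^\mu-1)/\mu-1\le4\mu/7$. The last claim follows from Jensen's inequality, Assumption~\ref{as:dis} and $\mu\gamma\le1/4$. If $E=1$, then $m=\nabla F$.
\end{IEEEproof}

\begin{lemma}[Splitting the noise]\label{lem:split}
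Let $\mathcal H\subseteq[N]$ be determined before the draws of round $t$. Then $\xi_t=\xi_t'+\xi_t''$, where both parts have conditional mean zero and
\[
\Ex_t\|\xi_t'\|^2\le h^2\sum_{n\notin\mathcal H}w_nW_n^t\|d_n\|^2,\qquad \Ex_t\|\xi_t''\|\le2h\sum_{n\in\mathcal H}w_n\|d_n\| .
\]
If $f$ is $\beta_f$-smooth and $G_f$-Lipschitz, and $y$ is determined before the draws, then
\[
\Ex_tf(y+\xi_t)\le f(y)+\tfrac{\beta_f}2\Ex_t\|\xi_t'\|^2+G_f\Ex_t\|\xi_t''\| .
\]
\end{lemma}
\begin{IEEEproof}
Center the contributions from outside and inside $\mathcal H$ separately. The moment bounds follow from the independence of the draws and $Kq_n^tW_n^t=w_n$. For the last claim, remove $\xi_t''$ by the Lipschitz property and apply smoothness to $\xi_t'$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{th:upper}}
\begin{IEEEproof}
Let $g_n^t=\|\nabla F_n(\bt^t)\|$ and $\bar\cost=\frac1T\sum_t\Ex\,\cost_t(g^t)$.

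\emph{Step 1: descent.} Use Lemma~\ref{lem:split} with $\mathcal H=\{n:\mu W_n^tg_n^t>4G\}$. If $G=\infty$, this set is empty and all terms with $\xi''$ are omitted. Lemma~\ref{lem:local} gives
\begin{equation}\label{eq:noise}
\beta\,\Ex_t\|\xi_t'\|^2+2G\,\Ex_t\|\xi_t''\|\le\tfrac{64}{49}h\,\cost_t(g^t).
\end{equation}
By smoothness, $F(\bt-hm)\le F(\bt)-\frac h2\|\nabla F\|^2+\frac h2\|m-\nabla F\|^2$. Apply Lemma~\ref{lem:split} to $F$ and sum over the rounds. We obtain $\frac{15}{16}\err\le\frac{2\Delta}{hT}+D+\frac{64}{49}\bar\cost$, so
\begin{equation}\label{eq:descent}
\err\le\frac{3\Delta}{hT}+2D+\frac75\bar\cost .
\end{equation}
It remains to prove $\bar\cost\le\frac{10}7\Psi(\epsilon)$.

\emph{Step 2: movement within a block.} Let $L=\lceil1/\mu\rceil$. Cut the rounds into blocks $I_j=[t_j,t_{j+1})$ with lengths in $[L,2L)$, or use one block if $T<L$. All lengths are at most $3/\mu$. Define
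\[
r_j=\max_{t_j\le t\le t_{j+1}}\min\{G,\ \beta\|\bt^t-\bt^{t_j}\|\},\qquad \rho_j=r_{j-1}+r_j+r_{j+1},
\]
with $r_j=0$ for blocks that do not exist. For nonnegative $x,y,z$ we have $\min\{G,x+y+z\}^2\le3x^2+3y^2+3Gz$. Apply this to the contributions of $m$, $\xi'$ and $\xi''$. The Cauchy--Schwarz inequality, Doob's inequality and~\eqref{eq:noise} give
\[
\Ex r_j^2\le\mu\sum_{t\in I_j}\big(9\,\Ex\|m(\bt^t)\|^2+16\,\Ex\,\cost_t(g^t)\big).
\]
For $t\in I_j$, put $s_t^2=\|\nabla F(\bt^t)\|^2+16\rho_j^2$, and let $S=\frac1T\sum_ts_t^2$. Note that $\sum_j|I_j|\rho_j^2\le\frac{27}\mu\sum_jr_j^2$. Lemma~\ref{lem:local} and~\eqref{eq:descent} now give an absolute constant $C_1\ge1$ with
\begin{equation}\label{eq:S}
\Ex S\le C(\err+D+\bar\cost)\le C_1\big(B(\epsilon)+\bar\cost\big).
\end{equation}

\emph{Step 3: a slowly moving envelope.} Fix an outcome of the draws. At each block boundary, let $\hat g_n$ be the maximum of $g_n^t$ over the one or two adjacent blocks. Interpolate linearly between the boundaries. Clearly $\hat g_n^t\le G$.

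By Assumptions~\ref{as:smooth} and~\ref{as:grad}, $|g_n^t-g_n^{t_j}|\le r_j$ for $t_j\le t\le t_{j+1}$. Hence any two values of $g_n^t$ on $I_{j-1}\cup I_j\cup I_{j+1}$ differ by at most $2\rho_j$. For $t\in I_j$ this gives
\[
g_n^t\le\hat g_n^t\le g_n^t+2\rho_j,\qquad\|\hat g^{t+1}-\hat g^t\|_\infty\le2\rho_j/L\le\mu s_t .
\]
The second inequality is trivial for a single block, where $\hat g$ is constant. By Assumption~\ref{as:dis},
\[
\|\hat g^t\|_w^2\le\tfrac54\|g^t\|_w^2+20\rho_j^2\le\tfrac54(\kappa^2+\gamma^2s_t^2).
\]
Thus $\hat g/A$ is an $\epsilon$-profile when $A^2=\frac54\max\{1,S/\epsilon^2\}$. For every outcome, therefore,
\[
\frac1T\sum_t\cost_t(g^t)\le\frac54\Big(1+\frac S{\epsilon^2}\Big)\Psi(\epsilon).
\]

\emph{Step 4: closing the estimate.} Set $c_*=1/(20C_1)$. Take expectations and use~\eqref{eq:S} with $\frac54\Psi(\epsilon)\le B(\epsilon)\le c_*\epsilon^2$:
\[
\bar\cost\le\frac54\cdot\frac{21}{20}\Psi(\epsilon)+\frac{\bar\cost}{20}.
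\]
Hence $\bar\cost\le\frac{105}{76}\Psi(\epsilon)\le\frac{10}7\Psi(\epsilon)$, as required.
\end{IEEEproof}

\subsection{Proof of Corollaries~\ref{cor:trunc} and~\ref{cor:pool}}\label{app:cor}
\begin{IEEEproof}
Suppose $\Psi(\epsilon)\le\Psi_0+c_*\epsilon^2/4$ for all $\epsilon$. Put $B_0=4\Delta/(hT)+8D+2\Psi_0$ and $\epsilon^2=2B_0/c_*$. Then $B(\epsilon)\le2B_0=c_*\epsilon^2$, so $\err\le2B_0$. It suffices to identify $\Psi_0$ in each case.

For Corollary~\ref{cor:trunc}, every $x\in[0,G]$ satisfies
\[
\min\{\mu Wx^2,4Gx\}\le\lambda x^2+G^2\min\{(\mu W-\lambda)_+,4\}.
\]
On an $\epsilon$-profile, the first term contributes at most $\lambda\kappa^2+\lambda\gamma^2\epsilon^2$.

For Corollary~\ref{cor:pool}, let $I$ be one of the intervals, and let $t'$ minimize $s_t$ on $I$. For $t\in I$ we have $g_n^t\le g_n^{t'}+\mu\sum_{r\in I}s_r$. Therefore
\[
\sum_{t\in I}\cost_t(g^t)\le\frac{2\mu a}K|I|\Big(\kappa^2+\gamma^2s_{t'}^2+\mu^2P\sum_{r\in I}s_r^2\Big).
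\]
Summing over the intervals gives $\Psi(\epsilon)\le\frac{2\mu a}K\big(\kappa^2+(\gamma^2+\mu^2P^2)\epsilon^2\big)$.
\end{IEEEproof}

\section{Proof of Theorem~\ref{th:fixed}}\label{app:fixed}
We use a one-dimensional instance for each term. Write $[x]_a$ for $x$ clipped to $[-a,a]$. Since $\max_nw_n\le2/3$, the devices split into groups $\mathcal A$ and $\mathcal B$ with weights $w_{\mathcal A},w_{\mathcal B}\in[1/3,2/3]$. Define a linear map $Z$ on $\mathbb R^N$ by
\[
Z(g)_n=g_n\quad(n\in\mathcal A),\qquad Z(g)_n=-\frac1{w_{\mathcal B}}\sum_{k\in\mathcal A}w_kg_k\quad(n\in\mathcal B).
\]
It satisfies
\begin{equation}\label{eq:Z}
\textstyle\sum_nw_nZ(g)_n=0,\qquad\|Z(g)\|_\infty\le2\|g\|_\infty,\qquad\|Z(g)\|_w^2\le3\|g\|_w^2 .
\end{equation}

\subsection{The Optimization Term}
Let $a^2=\min\{G^2,\Delta/(2hT+1/\beta)\}$. Give every device the derivative $[\beta x]_a$, and start at $x_0=\Delta/a$. The gap is at most $\Delta$. The expected total distance traveled is at most $haT$. With probability at least $1/2$, all iterates therefore satisfy $x_t\ge x_0-2haT\ge a/\beta$. For every schedule and learning rate, we conclude that
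\begin{equation}\label{eq:optlower}
\err^*\ge\frac12\min\Big\{G^2,\frac{\beta\Delta}{2\mu T+1}\Big\}.
\end{equation}

\subsection{The Sampling Term}
If $G=\infty$, replace it by a finite value so large that $\mathcal G$ and the costs on $\mathcal G$ are unchanged. Let $g$ attain $\Phi$. Name the groups so that $\mathcal A$ contributes at least half of $\Phi$, and write $\cost_t^{\mathcal A}$ for its part of the cost. Put $z=Z(\max\{g,\kappa\})/16$, with a coordinatewise maximum. Then $\|z\|_\infty\le G/8$ and $\|z\|_w\le\kappa/6$, so $|z|\in\mathcal G$. Take
\[
F_n(x)=F(x)+z_nx,\qquad F'(x)=[\beta x]_{G/2},\qquad F(0)=0,\qquad x_0=0 .
\]
All assumptions hold, and $F$ is convex.

\emph{The mean step.} If $\beta|x|\le G/4$, all local iterates stay where $F$ is quadratic. Then $d_n=\omega(\beta x+z_n)$ with a common $\omega\in[3/4,1]$, and $m=\omega F'$. Otherwise, Lemma~\ref{lem:local} gives $|m-F'|\le(|F'|+\kappa/6)/7\le|F'|/2$. In both cases, $y=x-hm$ satisfies
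\begin{equation}\label{eq:y}
|y|\le|x|,\qquad F(y)\ge F(x)-2hF'(x)^2 .
\end{equation}

\emph{The increase caused by noise.} We claim that
\begin{equation}\label{eq:gain}
\Ex_tF(x_{t+1})\ge F(x_t)+ch\,\cost_t^{\mathcal A}(g)-ChF'(x_t)^2 .
\end{equation}
If $\beta|x_t|>\kappa/32$, this follows from Jensen's inequality and~\eqref{eq:y}, because $\cost_t(g)\le4\kappa^2\le CF'(x_t)^2$.

Suppose instead that $\beta|x_t|\le\kappa/32$. Let $\zeta_i=-hW_{n_i}^td_{n_i}+hm/K$ be the $K$ independent centered summands of $\xi_t$. Every partial sum has expected absolute value at most $2h(\kappa/32+\kappa/6)\le G/(10\beta)$. Thus $y_i=y+\sum_{k<i}\zeta_k$ satisfies $\beta|y_i|\le G/4$ with probability at least $1/2$. On this event,
\[
F(y_i+\zeta)-F(y_i)-F'(y_i)\zeta\ge\psi(\zeta)/8,\qquad\psi(\zeta):=\min\{\beta\zeta^2,G|\zeta|\}.
\]
Off this event, the left side is still nonnegative. Adding the summands one at a time gives
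\[
\Ex_tF(x_{t+1})\ge F(y)+\frac1{16}\sum_{i=1}^K\Ex_t\psi(\zeta_i).
\]
Now use $\psi(a+b)\ge\psi(a)/4-\psi(b)$ with $b=hm/K$, for which $K\psi(b)\le hF'(x_t)^2$. For $n\in\mathcal A$ we have $d_n\ge3z_n/8\ge3g_n/128$, and
\[
Kq_n^t\,\psi(hW_n^tg_n)=hw_n\min\{\mu W_n^tg_n^2,\ Gg_n\}.
\]
Together with~\eqref{eq:y}, this proves~\eqref{eq:gain}.

\emph{From loss to gradient.} Sum~\eqref{eq:gain} over $t<r$, and average over $r=0,\dots,T-1$:
\begin{equation}\label{eq:avgF}
\frac1T\sum_r\Ex F(x_r)\ge hT(c\Phi-C\err).
\end{equation}
The hypotheses $\mu T\ge1$ and $W_n^t\le T$ give $\sum_nw_nW_n^tz_n^2\le T\cost_t(|z|)$. Also $d_n^2\le3(F'^2+z_n^2)$. By~\eqref{eq:y},
\[
\Ex_tx_{t+1}^2\le x_t^2+3h^2T\big(F'(x_t)^2+\cost_t(|z|)\big).
\]
The same averaging yields $\frac1T\sum_r\Ex x_r^2\le3h^2T^2(\err+\Phi)$. Convexity gives $F(x)\le xF'(x)$, so~\eqref{eq:avgF} and the Cauchy--Schwarz inequality imply
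\[
c\Phi-C\err\le\sqrt{3\err(\err+\Phi)} .
\]
Hence $\err^*\ge c\Phi$.

\subsection{The Drift Term}
Let $E\ge2$. Put $\sigma_n=w_{\mathcal B}$ on $\mathcal A$ and $\sigma_n=-w_{\mathcal A}$ on $\mathcal B$. Start at $0$ with
\[
F_n'(x)=\tfrac14(1+\sigma_n)[\beta x]_\kappa+\tfrac12\sigma_n\kappa .
\]
Then $F'=[\beta x]_\kappa/4$ and $|F_n'|\le\kappa$, so all assumptions hold.

For $\beta|x|\le\kappa/2$ we have $d_n=\omega(a_n)F_n'(x)$, where $a_n=(1+\sigma_n)\beta/4$ and $\omega(a)=\frac1E\sum_{j<E}(1-\eta a)^j$. The two values of $a_n$ differ by $\beta/4$, and $-\omega'\ge3h/16$ on $[0,\beta]$. Thus $b=-m(0)$ satisfies $\mu\kappa/192\le b\le\kappa$, and $|m+b|\le|F'|$ on this range. Outside it, $|F'|\ge\kappa/8$. Hence $|m+b|\le16|F'|$ everywhere.

Let $f(x)=-(\kappa/\beta)\sin(\beta x/\kappa)$. It is $1$-Lipschitz and $(\beta/\kappa)$-smooth. Moreover, $|f|\le4|F'|/\beta$ and $1-\cos(\beta x/\kappa)\le8|F'|/\kappa$. Since $|m|\le\kappa$,
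\[
f(x-hm)-f(x)\le hm\cos(\beta x/\kappa)+\tfrac h8|m|\le-\tfrac78hb+26h|F'| .
\]
By Lemma~\ref{lem:split} with $\mathcal H=\{n:\mu W_n^t>4\}$, the noise adds at most $h\,\cost_t(\kappa,\dots,\kappa)/(2\kappa)$ in expectation. Sum over $t<r$ and average over $r$ as before. Using $1/\beta\le hT$, we obtain
\[
b\le C\big(\sqrt{\err}+\Phi/\kappa\big).
\]
Since $\Phi\le4\kappa^2$ and $\Phi\le C\err^*$, this gives $\err^*\ge c\mu^2\kappa^2$. The three lower bounds together prove the theorem.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:moving}}\label{app:moving}
In this appendix, $O$, $\Omega$, $\Theta$ and $o$ refer to $T\to\infty$. They may depend on the fixed parameters, but they are uniform over schedules. Put
\[
\mu_T=\frac{\beta\Delta}{T\epsilon_T^2},\qquad b=\mu_T\beta\Delta,\qquad\text{so that}\qquad\frac{\mu_T}KV(b)=\epsilon_T^2 .
\]
Since $\kappa^2\le V\le\kappa^2/q_{\min}$, each of $\epsilon_T^2$, $\mu_T$ and $b$ is $\Theta(T^{-1/2})$.

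\subsection{Upper Bound}
Let $A=40/c_*$, $\mu=\mu_T/A$ and $\epsilon=A\epsilon_T/2$. Given an $\epsilon$-profile, let $\lambda_t$ be the least $\lambda\ge0$ with $\|(g^t-\lambda)_+\|_w\le\kappa$. Put $\tilde g^t=(g^t-\lambda_t)_+\in\mathcal G$. The threshold is $1$-Lipschitz in $g^t$ for the maximum norm, so
\[
\sum_t\|\tilde g^{t+1}-\tilde g^t\|_\infty^2\le4\mu^2T\epsilon^2=b .
\]
If $\lambda_t>0$, then $\|\tilde g^t\|_w=\kappa$ and some coordinate of $g^t$ exceeds $\lambda_t$. Hence $\lambda_t^2\min_nw_n\le\|g^t\|_w^2-\kappa^2\le\gamma^2s_t^2$. From $g^t\le\tilde g^t+\lambda_t$ we get
\[
\Psi(\epsilon)\le\frac{2\mu}KV(b)+O(\mu\epsilon^2)=\Big(\frac2A+o(1)\Big)\epsilon_T^2 .
\]
For large $T$, therefore, $B(\epsilon)\le(4A+4/A+o(1))\epsilon_T^2\le10A\epsilon_T^2=c_*\epsilon^2$. Theorem~\ref{th:upper} gives $\err^*\le10A\epsilon_T^2$.

\subsection{Lower Bound for Small and Large Learning Rates}
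If $\mu\le\mu_T$, then~\eqref{eq:optlower} gives $\err^*\ge\epsilon_T^2/6$ for large $T$.

If $\mu\ge K\epsilon_T^2/\kappa^2$, apply Theorem~\ref{th:fixed} to the smaller class with $G=\kappa$. Its hypotheses hold for large $T$. In each round, devices of total weight at least $1/2$ have $q_n^t\le2w_n$. Thus $\Phi\ge c\mu\kappa^2/K\ge c\epsilon_T^2$.

In the remaining case, $\mu\ge\mu_T$ and $\mu=\Theta(T^{-1/2})$. It suffices to build an instance with $\err\ge c\mu V(b)/K$. We use two coordinates. The first, $u$, slides down a gentle slope and serves as a clock. The second, $x$, lies in a quadratic well and receives noise whose profile is set by the clock.

\subsection{The Instance}
Let $g$ attain $V(b)$, and name the groups of Appendix~\ref{app:fixed} so that $\mathcal A$ contributes at least half of this value. Extend $g$ to real times, linearly between rounds and constantly outside $[0,T-1]$. Then $\int\|g'\|_\infty^2\le b$. Define
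\[
\ell=T^{2/3},\qquad k(t)=\frac{e^{-|t|/\ell}}{2\ell},\qquad\bar g=k*g,\qquad v=k*\|g'\|_\infty+\sqrt{b/T}.
\]
By convexity, $\bar g(t)\in\mathcal G$. The identities $|k'|=k/\ell$ and $\int_{|t|}^\infty k=\ell k(t)$ give
\begin{equation}\label{eq:kernel}
\|\bar g'\|_\infty\le v,\qquad\|\bar g''\|_\infty\le v/\ell,\qquad|v'|\le v/\ell,\qquad\|\bar g-g\|_\infty\le\ell v .
\end{equation}
Young's convolution inequality gives
\begin{equation}\label{eq:v}
\int_0^{2T}v^2\le6b,\qquad\Omega(T^{-3/4})\le v\le O(T^{-7/12}).
\end{equation}
Let $U(t)=\frac1{4\beta}\int_0^tv$, and let $\tau=U^{-1}$ be the clock reading. Set
\[
\phi(u)=\frac{v(\tau(u))}{4\mu},\qquad z(u)=\frac1{16}Z\big(\bar g(\tau(u))\big).
\]
Then $\tau'=1/(h\phi)$. By~\eqref{eq:Z}, \eqref{eq:kernel} and~\eqref{eq:v},
\begin{equation}\label{eq:sizes}
\Omega(T^{-1/4})\le\phi\le O(T^{-1/12}),\qquad|\phi'|=O(T^{-1/6}),\qquad|z_n'|\le\beta/2,\qquad|z_n''|=O(T^{1/12}).
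\end{equation}
Beyond $U(2T)$, redefine $\phi$ to decrease at rate $\beta/4$ until it reaches zero, and to stay there. Start at $(0,0)$ with
\begin{equation}\label{eq:inst}
F_n(u,x)=-\int_0^u\phi+\frac{\eta(E-1)}4\|z(u)\|_w^2+\int_0^x[\beta r/4]_{\kappa/2}\,dr+\frac12\int_{u-x}^{u+x}z_n .
\end{equation}
The second term will cancel the effect of local steps on the clock. It has the form of the correction in backward error analysis~\cite{igr}.

We check the assumptions. The last term of~\eqref{eq:inst} has weighted mean zero over the devices, and its gradient is
\[
\tfrac12\big(z_n(u+x)-z_n(u-x),\ z_n(u+x)+z_n(u-x)\big).
\]
The squared norm of this vector is $\frac12(z_n(u+x)^2+z_n(u-x)^2)$. It is at most $G^2/64$ and has weighted mean at most $\kappa^2$. The Hessian of this term has eigenvalues $z_n'(u+x)$ and $-z_n'(u-x)$. The other terms are common to all devices. Their sum has smoothness $\beta/4+o(1)$ and gradient norm at most $\kappa/2+o(1)$. Hence Assumptions~\ref{as:smooth}--\ref{as:dis} hold for large $T$. Since $b\le\mu\beta\Delta$, the gap is at most
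\[
\frac1{16\mu\beta}\int_0^{2T}v^2+o(1)\le\frac{3\Delta}8+o(1)\le\Delta .
\]

\subsection{The Clock Keeps Time}
Suppose $|x|\le T^{-1/5}$ and $\tau(u)\le3T/2$. All gradients are $O(1)$, so the local iterates stay within $O(h)$ of $(u,x)$. Every local gradient, and hence also their average, satisfies
\begin{equation}\label{eq:dn}
d_n=\big(-\phi(u),\,z_n(u)\big)+O(T^{-1/5}).
\end{equation}
The $j$-th local iterate of device $n$ is therefore $(u^{(j)},x^{(j)})=(u,\ x-\eta jz_n(u))+O(hT^{-1/12})$. By~\eqref{eq:sizes},
\[
z_n(u^{(j)}\pm x^{(j)})=z_n(u\pm x)\mp\eta j\,z_n(u)z_n'(u)+O(hT^{-1/12}).
\]
Average over $j<E$ and over the devices, using $\sum_nw_nz_n\equiv0$. The last term of~\eqref{eq:inst} contributes $-\frac{\eta(E-1)}2\sum_nw_nz_nz_n'$ to the first coordinate of $m$, up to $O(hT^{-1/12})$. The second term cancels it to the same accuracy. With Lemma~\ref{lem:local} for the other coordinate, we obtain
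\begin{equation}\label{eq:m}
m=\big(-\phi(u)(1+O(T^{-1/3})),\ \ \beta x/4+O(h)\big).
\end{equation}

Let $\nu$ be the first round with $|x_t|>T^{-1/5}$ or $|\tau(u_t)-t|>\Lambda\ell$, where $\Lambda$ is a large constant depending on the fixed parameters. We show that $\Pr(\nu\le T)=o(1)$.

Before $\nu$, equation~\eqref{eq:m} gives $x_{t+1}=(1-\mu/4)x_t+O(h^2)+\zeta_t$. Here $\zeta_t$ is a martingale difference of size $O(h)$, which we set to zero from round $\nu$ on. For $t\le\nu$,
\[
x_t=O(h)+\sum_{r<t}(1-\mu/4)^{t-1-r}\zeta_r .
\]
The squared bounds on these summands add up to $O(h)$. By Azuma's inequality and a union bound, an exit through $x$ has probability at most $2T\exp(-\Omega(T^{1/10}))$.

Also before $\nu$, equation~\eqref{eq:dn} gives $|u_{t+1}-u_t|=O(T^{1/20})\,h\phi(u_t)$. Since $|v'|\le v/\ell$,
\[
\tau(u_{t+1})-\tau(u_t)=\frac{u_{t+1}-u_t}{h\phi(u_t)}+O(T^{1/10}/\ell).
\]
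By~\eqref{eq:m}, this increment has conditional mean $1+O(T^{-1/3})$. The accumulated bias is $O(\ell)$, with a constant independent of $\Lambda$. The stopped martingale part has variance $O(T^{11/10})=o(\ell^2)$. For large $\Lambda$, Doob's inequality shows that an exit through the clock also has probability $o(1)$.

\subsection{Completing the Lower Bound}
For $t<\nu$ and $n\in\mathcal A$, equation~\eqref{eq:kernel} gives $|16z_n(u_t)-g_n^t|=O(\ell v(t))$. By~\eqref{eq:v}, the average of $\ell v(t)$ over the rounds is $O(T^{-1/12})$. Computing the variance of the $K$ draws from~\eqref{eq:dn} and~\eqref{eq:m}, we get for $t<\nu$
\[
\Ex_tx_{t+1}^2\ge\Big(1-\frac\mu2\Big)x_t^2+\frac{h^2}K\Big(\frac1{256}\sum_{n\in\mathcal A}\frac{w_n^2}{q_n^t}(g_n^t)^2-O(\ell v(t))-o(1)\Big).
\]
Sum over $t<\min\{\nu,T\}$ and take expectations. The final value of $x^2$ is $O(T^{-2/5})$, whereas $h^2T=\Theta(1)$. Since $\Pr(\nu\le T)=o(1)$,
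\[
\frac\mu2\,\Ex\sum_{t<\min\{\nu,T\}}x_t^2\ge\frac{h^2T}K\Big(\frac{V(b)}{512}-o(1)\Big).
\]
Before $\nu$ we have $\|\nabla F(u_t,x_t)\|^2\ge\beta^2x_t^2/16$. As $V(b)\ge\kappa^2$ and $\mu\ge\mu_T$, we conclude that, for large $T$,
\[
\err\ge\frac\mu{8K}\Big(\frac{V(b)}{512}-o(1)\Big)\ge c\,\epsilon_T^2 .
\]
This completes the proof.\hfill\IEEEQED

\end{document}
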